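# Universal Approximation of Whittle-Matérn Covariances over Well-Centered Triangulations: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a closed $m$-manifold, Discrete Exterior Calculus (DEC) turns the equations
$$(\kappa^2+\Delta)^{\alpha/2}u=\mathcal W$$
into a two-parameter family of covariance matrices. The main theorem of Nambirajan (2026) states that one projection of rank $O(s/\epsilon)$ approximates the whole family with relative error $\epsilon<1$, where $s$ measures the spread of the simplex volumes. That statement is false: on every mesh, only the identity does so. We prove a sharp replacement. (i) One resolvent identity bounds the error for all $\alpha$ and $\kappa$, without perturbation theory or an incoherence assumption. (ii) On regular meshes, the optimal rank for $0<|\kappa|\le K$ has order $1+(K^2/\epsilon)^{m/2}$, capped by the number $n$ of nodes. (iii) A basis whose size $k$ has this order can be computed deterministically in $O(nk^2)$ operations, within the time originally claimed.

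## 1 Introduction

Let $\Delta\succeq0$ be the Laplace-Beltrami operator of a closed connected Riemannian $m$-manifold $\mathcal M$, and let $\mathcal W$ be white noise on $\mathcal M$. The equation
$$(\kappa^2+\Delta)^{\alpha/2}u=\mathcal W,\qquad \alpha\in\{1,2,\dots\},\quad\kappa\in\mathbb R\setminus\{0\},\tag{1.1}$$
goes back, in Euclidean space, to Whittle [18]. Lindgren, Rue and Lindström [14] approximated its solutions by Gauss-Markov random fields using finite elements. Nambirajan [15] uses DEC [9] instead, for both nodal values and simplicial means. Gillan [8] has since constructed DEC precision matrices for cochains of every degree.

### 1.1 On the Claim of Universality

Theorem 1 of [15] concerns a well-centered mesh with $n_i$ faces of dimension $i$, whose $m$-simplex volumes have relative standard deviation at most $s<1/2$. It asserts that a single projection $\Pi$ of rank $k=O(s/\epsilon)$ satisfies
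$$\|(I-\Pi)C^{\alpha,\kappa}\|\le\epsilon\,\|C^{\alpha,\kappa}\|\qquad\text{for all }\alpha,\kappa,\tag{1.2}$$
where $C^{\alpha,\kappa}$ is the nodal covariance, and likewise for simplicial means. It also asserts that an orthonormal basis of the range can be found deterministically in time $O(n_1k+nk^2+k^3)$, with $n=n_0$ or $n=n_m$ respectively.

**We do not prove this statement as printed, because it is false** (§5). Two changes are forced: $\kappa$ must be bounded, and the rank cannot be governed by $s$.

### 1.2 Contribution

We make these two changes and recover the conclusions for

(a) nodal values,

(b) simplicial means,

with the following features.

1. The error bound takes a few lines and holds on every well-centered mesh. It applies to the projection proposed in [15], onto the lowest eigenvectors of a graph Laplacian. The argument in [15] uses a subspace perturbation theorem [13], an incoherence assumption and the variance condition. We need none of them.
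2. The rank is optimal up to a constant factor.
3. The claimed running time is attained at that rank, without an eigensolver.

Items 2 and 3 are proved for regular meshes (Assumption 1). This includes a two-sided bound on volumes, which [15] imposes in its Theorem 3 but does not repeat in its Theorem 1.

### 1.3 Organization of Content

In §2 we prove the basic inequality and state the corrected theorem. The geometry needed for the rank and the running time is in §3. The theorem is proved in §4, and the counterexamples are in §5. Borrowed ideas are credited in §7.

## 2 An Abstract Resolvent Argument

**Notation 1.** Let $M$ be a well-centered piecewise flat triangulation of $\mathcal M$, with circumcentric dual $M'$. Take $X=M$ for nodal values and $X=M'$ for simplicial means, and let $n$ be the number of nodes of $X$. Write $*$ for the dual cell and $|\cdot|$ for volume, and put $v=\max_i|{*i}|$ over the nodes. Define the mass matrix $D$ and the graph Laplacian $L$ by
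$$D=\frac1v\operatorname{diag}(|{*i}|),\qquad x^\top Lx=\frac1v\sum_{\text{edges }e=ij}\frac{|{*e}|}{|e|}(x_i-x_j)^2.$$
Then $\rho^{-1}I\preceq D\preceq I$, where $\rho$ is the ratio of the largest to the smallest $|{*i}|$. The weights are positive and $X$ is connected, so $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with $L\mathbf 1=0$. Norms are Euclidean or spectral.

The DEC Laplacian is $D^{-1}L$. Put $P=\kappa^2I+D^{-1}L$, $a=\lceil\alpha/2\rceil$ and $b=\lfloor\alpha/2\rfloor$. The discrete covariance used in [15] is
$$C^{\alpha,\kappa}=\big((P^b)^\top P^a\big)^{-1}.\tag{2.1}$$
For odd $\alpha$ this need not be symmetric. We therefore also allow the usual lumped-mass covariance [14, 8], which up to a scalar is
$$C^{\alpha,\kappa}=P^{-\alpha}D^{-1}.\tag{2.2}$$
Statements below hold for both unless one is specified. For a subspace $\mathcal S$ with orthogonal projection $\Pi$, set
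$$\operatorname{err}(\mathcal S;\alpha,\kappa)=\frac{\|(I-\Pi)C^{\alpha,\kappa}\|}{\|C^{\alpha,\kappa}\|}.$$

**Lemma 2.1.** *The matrix $\hat C=\kappa^{2\alpha}C^{\alpha,\kappa}$ satisfies $1\le\|\hat C\|\le\rho$ and $\|L\hat C\|\le\sqrt\rho\,\kappa^2$.*

*Proof.* Let $T=(I+\kappa^{-2}D^{-1/2}LD^{-1/2})^{-1}$, so that $0\prec T\preceq I$ and $\kappa^2P^{-1}=D^{-1/2}TD^{1/2}$. Then
$$\hat C=D^{-1/2}\,T^aE\,T^b\,D^{-1/2},\tag{2.3}$$
with $E=D$ for (2.1) and $E=I$ for (2.2). Hence $\|\hat C\|\le\rho$. Since $a\ge1$, the identity
$$LD^{-1/2}T=\kappa^2D^{1/2}(I-T)$$
gives $\|L\hat C\|\le\sqrt\rho\,\kappa^2$. Finally, $T$ fixes $D^{1/2}\mathbf 1$, so $w=D\mathbf 1$ satisfies $w^\top\hat Cw=\mathbf 1^\top DE\mathbf 1\ge w^\top w$. ∎

Applying this to the vectors $x=\hat Cf$ reduces the whole family to one parameter-free estimate:
$$\operatorname{dist}(x,\mathcal S)\le\delta\|Lx\|\ \ \forall x\quad\Longrightarrow\quad\operatorname{err}(\mathcal S;\alpha,\kappa)\le\sqrt\rho\,\kappa^2\delta\ \ \forall\alpha,\kappa.\tag{2.4}$$

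We can now state the result. The constants in $O$, $\lesssim$ and $\asymp$ depend only on $\mathcal M$ and the data fixed in §3.1.

**Theorem 1 (Universal Approximation, corrected).** *Let $X\in\{M,M'\}$ and $1\le k<n$.*

**(a)** *The span $\mathcal S_k$ of the first $k$ eigenvectors of $L$ satisfies*
$$\operatorname{err}(\mathcal S_k;\alpha,\kappa)\le\sqrt\rho\,\frac{\kappa^2}{\lambda_{k+1}}\qquad\text{for all }\alpha\ge1,\ \kappa\ne0.$$
*Conversely, every subspace $\mathcal S$ of dimension at most $k$ satisfies*
$$\operatorname{err}(\mathcal S;1,\kappa)\ge\rho^{-2}\frac{\kappa^2}{\kappa^2+\lambda_{k+1}}.$$

**(b)** *If the mesh is regular, then $\lambda_{k+1}\asymp k^{2/m}$. Hence, for $K>0$ and $0<\epsilon<1$, a single projection of rank*
$$O\big(\min\{n,\ 1+(K^2/\epsilon)^{m/2}\}\big)$$
*has relative error at most $\epsilon$ for all $\alpha\ge1$ and $0<|\kappa|\le K$. This order is optimal whenever $\epsilon\le1/(2\rho^2)$.*

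**(c)** *If the mesh is regular, one can compute deterministically, in $O(nk^2)$ operations, an orthonormal basis of a subspace $\tilde{\mathcal S}_k$ of dimension at most $k$ with*
$$\operatorname{err}(\tilde{\mathcal S}_k;\alpha,\kappa)\lesssim\kappa^2k^{-2/m}\qquad\text{for all }\alpha\ge1,\ \kappa\ne0.$$
*These subspaces therefore also attain the rank in (b).*

**Remark 1.** On a surface the rank is $O(1+K^2/\epsilon)$. This is the bound of [15] with $K^2$ in place of $s$, plus a constant.

## 3 Tools from Discrete Geometry

This section is needed only for parts (b) and (c).

### 3.1 Regular Meshes

**Assumption 1 (Regularity).** For some $0<h\le1$, the following hold with fixed constants.

1. The polyhedron $M$ is identified with $\mathcal M$ by a bi-Lipschitz homeomorphism.
2. Every $m$-simplex has diameter and inradius $\asymp h$.
3. The Hodge stars are well-conditioned: $|{*i}|\asymp h^m$ and $|{*e}|/|e|\asymp h^{m-2}$ for all nodes $i$ and edges $e$ of $X$.

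Item 2 amounts to shape-regularity together with a two-sided volume bound. In [15, §3.5] the conditioning of the stars is treated as a consequence of shape-regularity. We list it separately because nearly right triangles can violate it.

Write $L_G$ for the unweighted Laplacian of a graph $G$. By item 3, $\rho=O(1)$ and
$$L\asymp h^{-2}L_X\quad\text{as quadratic forms.}\tag{3.1}$$
We also fix a smooth embedding $\mathcal M\subset\mathbb R^N$. By compactness, Euclidean distance is comparable to the geodesic distance $d$, and geodesic balls of radius $t\lesssim1$ have volume $\asymp t^m$.

### 3.2 Grids

**Definition 1.** For $0<r\le1$, an *$r$-grid* is a finite graph with nodes $p_i\in\mathcal M$ such that:

(i) every point is within $O(r)$ of a node, and every ball of radius $r$ contains $O(1)$ nodes;

(ii) adjacent nodes are at distance $O(r)$, and nodes at distance $t$ are joined by a path of $d$-diameter $O(t+r)$.

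Comparing volumes shows that an $r$-grid has bounded degree and $\asymp r^{-m}$ nodes. Likewise, for a large constant $c$ and $r\le R\le1$, every ball of radius $cR$ contains $\asymp(R/r)^m$ nodes.

For $h\le r\le1$, form $X_r$ by merging the nodes of $X$ that lie in the same half-open cube of the lattice $r\mathbb Z^N$. Place each merged node at one of its members, and discard loops and repeated edges.

**Lemma 3.1.** *The graph of $X$ is an $h$-grid and $X_r$ is an $r$-grid, with uniform constants.*

*Proof.* By volume, a ball of radius $h$ meets $O(1)$ simplices, so for $X$ only the paths in (ii) need an argument. Take the $m$-simplices that meet a shortest geodesic between two nodes. The nodes in these simplices span a connected subgraph within $O(h)$ of the geodesic. For $M'$ this uses the fact that the $m$-simplices containing a point of a manifold are connected through shared facets.

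For $X_r$, merging moves nodes by $O(r)$ and preserves connectedness, and a ball of radius $r$ meets $O(1)$ cubes. ∎

### 3.3 Poincaré Inequality

**Lemma 3.2.** *If $G$ is an $r$-grid and $r\le R\lesssim1$, then*
$$\sum_{d(p_i,p_j)\le R}(x_i-x_j)^2\lesssim(R/r)^{m+2}\,x^\top L_Gx.$$

*Proof.* Fix $c_0\ge1$ such that every point is within $c_0r$ of a node. Let $g(p)^2$ be the sum of $(x_i-x_j)^2$ over the edges with both ends within $cr$ of $p$. Then $\int_{\mathcal M}g^2\lesssim r^mx^\top L_Gx$. If the constant $c$ is large, any two nodes within $(c_0+3)r$ of $p$ are joined by $O(1)$ of these edges. Their values thus differ by $O(g(p))$.

Let $\Omega$ be the set of tangent vectors $\xi$ of length at most $3R$, with Liouville measure, and let $\gamma_\xi$ be the geodesic with initial velocity $\xi$. For $d(p_i,p_j)\le R$, put
$$\Omega_{ij}=\{\xi\in\Omega:\ d(\gamma_\xi(0),p_i)\le r,\ \ d(\gamma_\xi(1),p_j)\le r\}.$$
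For each $p$ within $r$ of $p_i$, the map $\exp_p$ is uniformly Lipschitz on vectors of length at most $3R$, and their image covers the $r$-ball about $p_j$. So $\Omega_{ij}$ has measure $\gtrsim r^{2m}$. By (i), each $\xi$ lies in $O(1)$ of these sets.

Let $\tau=\lceil R/r\rceil$ and $\xi\in\Omega_{ij}$. Choose nodes within $c_0r$ of the points $\gamma_\xi(l/\tau)$, $0\le l\le\tau$, starting at $p_i$ and ending at $p_j$. Cauchy-Schwarz gives
$$(x_i-x_j)^2\lesssim\tau\sum_{l=0}^{\tau-1}g(\gamma_\xi(l/\tau))^2.$$
Integrate over $\Omega_{ij}$ and sum over the pairs. The geodesic flow preserves $\Omega$ and, by Liouville's theorem, its measure. Therefore
$$r^{2m}\sum_{d(p_i,p_j)\le R}(x_i-x_j)^2\lesssim\tau^2R^m\int_{\mathcal M}g^2\lesssim\tau^2R^mr^m\,x^\top L_Gx.\qquad∎$$

### 3.4 Coarsening

**Lemma 3.3.** *Let an $R$-grid $G'$ be obtained from an $r$-grid $G$ by merging nodes, each moved by $O(R)$, and let $\theta=R/r\ge1$. Let $J$ copy the value at a merged node to its members. For every $x$ there is a $y$ with*
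$$\|x-Jy\|^2\lesssim\theta^2x^\top L_Gx,\qquad y^\top L_{G'}y\lesssim\theta^{2-m}x^\top L_Gx,\qquad\|y\|^2\lesssim\theta^{-m}\|x\|^2.$$

*Proof.* For a node $q$ of $G'$, let $y_q$ be the mean of $x$ over the $\asymp\theta^m$ nodes of $G$ within $cR$ of $q$. Each node of $G$ enters $O(1)$ means, so Jensen's inequality gives the third bound. It also bounds the first two left sides by $O(\theta^{-m}\Sigma)$ and $O(\theta^{-2m}\Sigma)$, where $\Sigma$ sums $(x_i-x_j)^2$ over pairs at distance $O(R)$. By Lemma 3.2, $\Sigma\lesssim\theta^{m+2}x^\top L_Gx$. ∎

**Corollary 1.** *For $1\le k\le n$, the nodes of $X$ can be partitioned into at most $k$ classes so that the space $\mathcal U_k$ of vectors constant on each class satisfies*
$$\operatorname{dist}(x,\mathcal U_k)^2\lesssim k^{-2/m}\,x^\top Lx.\tag{3.2}$$

*Proof.* Let $H=ck^{-1/m}$ with $c$ a large constant, so that $H\ge h$. If $H\le1$, then $X_H$ has at most $k$ nodes. Apply Lemma 3.3 to $X$ and $X_H$, and use (3.1).

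If $H>1$, then $k=O(1)$ and one class suffices. Indeed, Lemma 3.2 with $R=\max\{1,\operatorname{diam}\mathcal M\}$ gives
$$2n\operatorname{dist}(x,\mathbb R\mathbf 1)^2=\sum_{i,j}(x_i-x_j)^2\lesssim n\,x^\top Lx.\qquad∎$$

## 4 Universal Approximation Scheme

### 4.1 Parameter Agnosticity

*Proof of Theorem 1(a).* Expanding in eigenvectors gives $\operatorname{dist}(x,\mathcal S_k)\le\|Lx\|/\lambda_{k+1}$. The upper bound now follows from (2.4).

For $\alpha=1$, equation (2.3) reads $\hat C=(D+\kappa^{-2}L)^{-1}E$. Since $D\preceq I$ and $E\succeq\rho^{-1}I$, the $(k+1)$-st largest singular value of $\hat C$ is at least $\rho^{-1}(1+\lambda_{k+1}/\kappa^2)^{-1}$. This is a lower bound for $\|\hat C-\Pi\hat C\|$, because $\Pi\hat C$ has rank at most $k$. Divide by $\|\hat C\|\le\rho$. ∎

### 4.2 Rank of the Approximation

*Proof of Theorem 1(b).* The min-max principle and (3.2) give $\lambda_{k+1}\gtrsim k^{2/m}$.

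For the reverse bound, choose $k+1$ points of $\mathcal M$ at mutual distance at least $4H$, with $H\asymp k^{-1/m}$. Let $c$ be a large constant. If $H\le ch$, then $\lambda_{k+1}\le\|L\|\lesssim h^{-2}\lesssim H^{-2}$.

Otherwise, for each chosen point $p$, sample $\max\{0,H-d(\cdot,p)\}$ at the nodes. These $k+1$ vectors have disjoint supports with no edges between them. Each satisfies $\|x\|^2\gtrsim H^2(H/h)^m$ and $x^\top Lx\lesssim(H/h)^m$. Min-max again gives $\lambda_{k+1}\lesssim H^{-2}\asymp k^{2/m}$.

The rank bound follows from (a), using the identity if the resulting $k$ is at least $n$. Conversely, suppose rank $k<n$ achieves error $\epsilon\le1/(2\rho^2)$. Then $k\ge1$, and the lower bound in (a) at $\kappa=K$ gives $\lambda_{k+1}\ge K^2/(2\rho^2\epsilon)$. Hence $k\gtrsim(K^2/\epsilon)^{m/2}$. ∎

**Remark 2.** Smoother fields recover the rate $1/\epsilon$ in every dimension. Project instead onto the first $k$ eigenvectors of $D^{-1}L$, whose eigenvalues dominate those of $L$. Removing the $k$ leading eigenvalues of $T^a$ in (2.3) bounds the error by $\rho(1+\lambda_{k+1}/\kappa^2)^{-a}$. On a regular mesh, rank $O(1+K^m/\epsilon)$ therefore serves all $\alpha\ge m$. For (2.2) the exponent $a$ improves to $\alpha$, so $\alpha\ge m/2$ suffices.

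### 4.3 Algorithm

The input is $L$ together with the coordinates of the nodes in $\mathbb R^N$. We count exact real operations, including roots and integer parts, at unit cost. Put $A=I+L$. The following solver is constructed in §4.4.

**Lemma 4.1.** *Let the mesh be regular and let $0<\eta\le1$. After $O(n)$ preprocessing, one can apply, in $O(n\log(2/\eta))$ operations, a linear map $Y$ with $\|A^{1/2}(A^{-1}-Y)\|\le\eta$.*

> **Algorithm:** `CoarseBasis`
>
> 1. If $k=1$, return $\mathbf 1/\sqrt n$.
> 2. Group the nodes as in Corollary 1 to obtain the indicator basis of $\mathcal U=\mathcal U_{\lfloor k/2\rfloor}$.
> 3. Apply $Y$, with $\eta=k^{-1/m}$, to each indicator.
> 4. Return an orthonormal basis of $\tilde{\mathcal S}_k=\mathcal U+Y\mathcal U$, found by Gram-Schmidt.

*Proof of Theorem 1(c).* Steps 2, 3 and 4 cost $O(nk)$, $O(nk\log(2k))$ and $O(nk^2)$. The case $k=1$ is covered by (a) and (b), so let $k\ge2$.

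By (2.4) it suffices to show that $\operatorname{dist}(x,\tilde{\mathcal S}_k)\lesssim\eta^2\|Lx\|$. Since $\mathbf 1\in\mathcal U$, we may assume $x\perp\mathbf 1$. Then $f=Ax$ satisfies $\|f\|\lesssim\|Lx\|$, because $\lambda_2\gtrsim1$.

Let $Q$ project orthogonally onto $\mathcal U^\perp$. By (3.2), $\|A^{-1/2}Q\|=\|QA^{-1/2}\|\lesssim\eta$. Thus the vector
$$z=x-Y(I-Q)f=A^{-1}Qf+(A^{-1}-Y)(I-Q)f$$
satisfies $\|A^{1/2}z\|\lesssim\eta\|f\|$. Since $x-Qz\in\tilde{\mathcal S}_k$,
$$\operatorname{dist}(x,\tilde{\mathcal S}_k)\le\|Qz\|\lesssim\eta\|A^{1/2}z\|\lesssim\eta^2\|Lx\|.\qquad∎$$

### 4.4 Runtime of the Solver

*Proof of Lemma 4.1.* If $m=1$, the graph is a cycle and Gaussian elimination applies $A^{-1}$ in linear time. Let $m\ge2$, and let $\theta\ge2$ be an integer to be fixed below. Until then, all constants are independent of $\theta$.

*Levels.* Put $r_j=\theta^jh$, $G_0=X$, and $G_j=X_{r_j}$ for $j\ge1$, as long as $r_j\le1$. The lattices are nested, so $G_{j+1}$ arises from $G_j$ by merging. Radix sorting the integer cube labels builds it in $O(r_j^{-m})$ operations, for a total of $O(n)$. Put $A_j=L_{G_j}+r_j^2I$.

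*Two levels.* Let $B_j=\theta^2I+\theta^{2-m}JA_{j+1}^{-1}J^\top$. Lagrange multipliers give
$$x^\top B_j^{-1}x=\min_{x=z+Jy}\big(\theta^{-2}\|z\|^2+\theta^{m-2}y^\top A_{j+1}y\big).$$
By Lemma 3.3 this minimum is $\lesssim x^\top A_jx$. On the other hand, $G_j$ has bounded degree and each merged node has $O(\theta^m)$ members. So every splitting $x=z+Jy$ satisfies
$$x^\top A_jx\lesssim\|z\|^2+\theta^my^\top A_{j+1}y.$$
Together these give
$$A_j^{-1}\lesssim B_j\lesssim\theta^2A_j^{-1}.\tag{4.1}$$

*Recursion.* We construct symmetric maps $Z_j$ with $\frac12A_j^{-1}\preceq Z_j\preceq\frac32A_j^{-1}$. The last level has $O(\theta^m)$ nodes, and there we invert directly.

Given $Z_{j+1}$, substitute it for $A_{j+1}^{-1}$ in $B_j$, and call the result $\tilde B_j$. By (4.1), the spectrum of $\tilde B_jA_j$ lies in an interval $[c_1,c_2\theta^2]$ with $c_1>0$. A rescaled Chebyshev polynomial supplies a polynomial $\phi$ of degree $O(\theta)$ with $|1-t\phi(t)|\le\frac12$ on that interval. Then $Z_j=\phi(\tilde B_jA_j)\tilde B_j$ has the required property.

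The cost $t_j$ of applying $Z_j$ satisfies $t_j\le c_3\theta(r_j^{-m}+t_{j+1})$, that is,
$$r_j^mt_j\le c_3\theta+c_3\theta^{1-m}\,r_{j+1}^mt_{j+1}.$$
Fix $\theta$ so that $c_3\theta^{1-m}\le\frac12$. Then $t_0=O(h^{-m})=O(n)$.

*Iteration.* By (3.1), $A\asymp h^{-2}A_0$. So a constant multiple $Z$ of $h^2Z_0$ satisfies $c_4A^{-1}\preceq Z\preceq A^{-1}$ with $c_4>0$. Start from $u=0$ and iterate $u\leftarrow u+Z(f-Au)$. The error $\|A^{1/2}(A^{-1}f-u)\|$ is initially at most $\|f\|$ and contracts by the factor $1-c_4$ at each step. Let $Yf$ be the iterate after $O(\log(2/\eta))$ steps. ∎

## 5 Counterexamples and Discussion

### 5.1 Unbounded $\kappa$

**Theorem 2.** *On any well-centered mesh, fix $\alpha\ge1$ and a proper subspace $\mathcal S\subset\mathbb R^n$. As $\kappa\to\infty$, $\operatorname{err}(\mathcal S;\alpha,\kappa)$ tends to $1$ for the covariance (2.1), and to a limit at least $1/\rho$ for (2.2).*

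*Proof.* We have $T\to I$, so (2.3) gives $\hat C\to I$ for (2.1) and $\hat C\to D^{-1}$ for (2.2). Now use $\|I-\Pi\|=1$ and $I\preceq D^{-1}\preceq\rho I$. ∎

For the covariance of [15], therefore, (1.2) with $\epsilon<1$ forces $k=n$.

For a concrete family, let $\Lambda$ be the triangular lattice and $\mathcal M=\mathbb R^2/\Lambda$. Take the equilateral mesh with vertex set $q^{-1}\Lambda/\Lambda$, where $q\ge3$. It is well-centered and regular, with $s=0$. On both $M$ and $M'$ we have $D=I$, so (2.1) and (2.2) agree. The ranks required by (1.2) are $q^2$ and $2q^2$. No bound in terms of $s$, $\epsilon$ and $\mathcal M$ can hold, and Theorem 1 of [15] is false.

### 5.2 Bounded $\kappa$

Bounding $\kappa$ does not rescue the rank $O(s/\epsilon)$, or even $O(1+s/\epsilon)$. On the same tori $\hat C=(I+\kappa^{-2}L)^{-\alpha}$. By Theorem 1(b), the least relative error at rank $1\le k<n$ is
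$$(1+\lambda_{k+1}/\kappa^2)^{-\alpha}\ge(1+ck/\kappa^2)^{-\alpha}.$$
So for each fixed pair $(\alpha,\kappa)$, the required rank is unbounded as $\epsilon\to0$ and $q\to\infty$, although $s=0$.

### 5.3 Discussion

The incoherence assumption of [15] does not exclude these tori. Their symmetries act transitively on the nodes. The spectral projection of $L$ onto $[0,\lambda_{k+1}]$ thus has constant diagonal, and its rank is $O(k)$ by Theorem 1(b). Unit vectors in its range have entries $O(\sqrt{k/n})$, which is the assumed bound for each fixed $k$.

Nor is the failure caused by discretization. Let $\chi_i$ be the indicator of the $i$-th triangle divided by its area. The exact triangle means of (1.1) have covariance
$$\kappa^{-2\alpha}\big\langle\chi_i,(1+\kappa^{-2}\Delta)^{-\alpha}\chi_j\big\rangle.$$
After multiplication by $\kappa^{2\alpha}$, this matrix tends to $(\langle\chi_i,\chi_j\rangle)$, again a multiple of $I$.

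The argument in [15] rests on its Theorem 3, which compares two rank-$k$ eigenprojections. Such a comparison does not control the discarded part of the spectrum. It is this part that ceases to be small as $\kappa$ grows.

## 6 Conclusion and Future Work

One subspace serves every $\alpha$ and every $\kappa$ in a bounded range, because $\|LC^{\alpha,\kappa}\|\le\sqrt\rho\,\kappa^2\|C^{\alpha,\kappa}\|$. On regular meshes, the order of its optimal dimension is set by $K^2/\epsilon$ and $m$.

Theorem 1(a) also holds on strongly graded meshes, but its constants then deteriorate with $\rho$. We make no claim of a mesh-independent rank under the variance condition alone.

## 7 Credits

The problem and the choice of the subspace $\mathcal S_k$ are Nambirajan's [15]. We know of no earlier correction or other proof of that paper's main theorem. Common reduced bases for parameterized covariances were studied earlier in [12, 11]. Drineas and Ipsen [6] stress that low-rank errors can be bounded without comparing singular subspaces. The eigenvector tail bound and the singular value lower bound are classical [17].

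The tools in §3 and §4 adapt known methods, and are proved here for completeness.

- Grids follow Kanai [10] and Coulhon and Saloff-Coste [5]. Eigenvalue comparisons for nets appear in Fujiwara [7].
- The geodesic flow argument of Lemma 3.2 is a discrete form of Lemma 3.3 of Burago, Ivanov and Kurylev [4].
- Squaring the accuracy of piecewise constants by applying an inverse is the Aubin-Nitsche duality argument, used for operator compression by Owhadi [16] and by Hou and Zhang [3].
- The solver is an algebraic multilevel iteration in the sense of Axelsson and Vassilevski [1]. See [2] for a version for graph Laplacians.
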